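# Control in Hedonic Games: Target Groups, Subcubic Algorithms, and Σ₂ᵖ-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Guttmann, Mustajbašić, and Simola classified the complexity of controlling hedonic games by adding or deleting agents. Their main positive result is that, under friend-oriented preferences, the fewest additions that bring two given agents together can be found in polynomial time. For individual rationality and individual stability, we extend this to any number $t$ of target agents. With $n$ agents and matrix multiplication exponent $\omega$, we obtain deterministic time $\tilde O(3^tn^2+2^tn^\omega)$, and also $2^tn^{O(1)}$. For core stability and two targets, we lower the running time from $O(n^3)$ to $\tilde O(n^{(3+\omega)/2})$. Finally, for additive preferences, we show that making the grand coalition core stable is $\Sigma_2^p$-complete for either control action, even with symmetric utilities in $\{-1,0,1\}$ and bounded degree. These two problems had been classified as coNP-complete.

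## 1 Introduction

In a hedonic game, agents are partitioned into coalitions, and each agent cares only about the members of his own coalition. An organizer who decides which agents take part can influence which partitions are stable. Chen et al. [1] formalized this with two control actions, adding agents (AddAg) and deleting agents (DelAg). They considered three goals: a given agent is not alone (NA), a given pair is together (PA), or the grand coalition is stable (GR). Their classification covers friend-oriented (FriHG) and additive (AddHG) preferences under individual rationality (IR), individual stability (IS), Nash stability (NS), and core stability (CS).

Their algorithm for IR and IS enumerates the three ways in which two friendship walks can meet. An organizer, however, often needs a whole team to stay together, and guessing all meeting points for $t$ agents takes time $n^{\Theta(t)}$. We call this goal *target group* (TG). The cases $t=1$ and $t=2$ are NA and PA.

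**Our contributions.** We strengthen the classification on both its tractable and its intractable side; see Table 1.

- For friend-oriented preferences and IR or IS, achieving TG by adding agents is fixed-parameter tractable in $t$ (Theorem 1). It is thus polynomial for $t=O(\log n)$, whereas [1, Theorem 1] covers $t\le2$. For each fixed $t$ the running time is $\tilde O(n^\omega)$, and any smaller exponent would carry over to triangle detection (Proposition 1).
- For friend-oriented preferences and CS, achieving PA by adding agents takes time $O(n^{2.69})$ (Theorem 2). This improves [1, Theorem 2].
- For additive preferences and CS, the goal GR is $\Sigma_2^p$-complete (Theorem 3). This strengthens the coNP-hardness in [1, Theorem 11]. It also shows that the coNP membership stated there, which is valid for constant budgets, fails in general unless NP = coNP.

| Problem | Chen et al. [1] | This paper |
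|---|---|---|
| FriHG-{IR, IS}-{NA, PA}-AddAg | P, via all-pairs distances | $\tilde O(n^\omega)$ |
| FriHG-{IR, IS}-TG-AddAg | P for $t\le 2$ | $\tilde O(3^tn^2+2^tn^\omega)$ and $2^tn^{O(1)}$ |
| FriHG-CS-PA-AddAg | $O(n^3)$ | $\tilde O(n^{(3+\omega)/2})$ |
| AddHG-CS-GR-{AddAg, DelAg} | coNP-hard | $\Sigma_2^p$-complete |

*Table 1: Previous and new bounds. All our algorithms are deterministic.*

**Related work.** The IR algorithm of [1] is cubic when implemented with Floyd–Warshall. Faster shortest-path algorithms [2, 3] can be substituted, but directed all-pairs distances are not known to be computable in time $\tilde O(n^\omega)$. Sankowski and Węgrzycki [4] compute the length of a shortest cycle through every vertex in randomized time $\tilde O(n^\omega)$, which suffices for $t=1$. We combine the Dreyfus–Wagner recurrence [5] with bridging sets [2], built scale by scale as in Karczmarz and Łącki [6].

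For CS, the goal PA amounts to finding a smallest strongly connected subgraph containing two terminals. The bound used in [1] is that of Natu and Fang [7], which is cubic on dense graphs. We know of no earlier truly subcubic bound, even for unit costs. Our state graph is a symmetric variant of the token game of Feldman and Ruhl [8], and the underlying structure of optimal solutions is known; see also [9].

Woeginger [10] showed that core existence in additive games is $\Sigma_2^p$-complete, and Peters [11] extended this to symmetric games of bounded degree. There the existential quantifier chooses a partition. For GR, the partition is prescribed.

**Outline of the paper.** Section 2 gives the definitions, and Section 3 collects the graph-theoretic tools. Sections 4 and 5 treat friend-oriented and additive preferences, respectively. Section 6 lists open questions.

## 2 Preliminaries

**Preferences.** In AddHG, agent $i$ has a rational utility $\mu_i(j)$ for each agent $j$, with $\mu_i(i)=0$, and values a coalition $C\ni i$ at $\sum_{j\in C}\mu_i(j)$. The game is *symmetric* if $\mu_i(j)=\mu_j(i)$ for all $i,j$. The non-zero utilities then form an undirected weighted *preference graph*.

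In FriHG, we are given a loopless digraph $F$, where an arc $(i,j)$ means that $j$ is a friend of $i$. An agent prefers coalitions with more friends and breaks ties in favor of fewer non-friends.

**Stability concepts.** A partition is

- *IR* if nobody prefers being alone;
- *NS* if nobody prefers to move to another, possibly empty, coalition;
- *IS* if every such improving move makes some member of the receiving coalition worse off;
- *CS* if there is no *blocking coalition*, that is, no non-empty set whose members all strictly prefer it to their own coalitions.

Each of the last three implies IR.

**Control problems.** For a stability concept $\mathsf S$, we study the following problem.

> **FriHG-$\mathsf S$-TG-AddAg**
> **Input:** A game on $n$ agents, split into original agents $U$ and additional agents $W$; a set $T\subseteq U$ of $t\ge1$ targets; a budget $k$.
> **Question:** Is there $W'\subseteq W$ with $|W'|\le k$ such that $U\cup W'$ has an $\mathsf S$-partition in which some coalition of size at least two contains $T$?

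The goal GR asks instead that $\{U\cup W'\}$ be an $\mathsf S$-partition. For DelAg, at most $k$ agents are removed from $U$ and none are added.

**Conventions.** Fix $\omega\in(2,3)$ such that $n\times n$ matrices can be multiplied with $O(n^\omega)$ operations. One may take $\omega=2.372$ [12]. Improvements, such as the recently announced bound $9/4$ on the exponent [13], carry over. The notation $\tilde O$ hides factors polynomial in $t$ and $\log n$. We use two published tools.

- The product of two Boolean $n\times n$ matrices, together with a witnessing index for each non-zero entry, is computable deterministically in time $\tilde O(n^\omega)$ [14].
- Given functions $a,b$ from the subsets of a $t$-element set to $\{0,\dots,n\}\cup\{\infty\}$, all values $\min_{Y\subseteq X}\big(a(Y)+b(X\setminus Y)\big)$ are computable in time $2^tn^{O(1)}$ [15].

## 3 Structural Observations

**From stability to walks.** The first lemma adapts [1, Lemma 1] to groups.

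**Lemma 1.** *Let $\mathsf S\in\{\mathrm{IR},\mathrm{IS}\}$. Adding $W'$ achieves TG if and only if every target starts an infinite walk in $F[U\cup W']$.*

*Proof.* In an IR partition, every member of a non-singleton coalition has a friend in it, and hence starts an infinite walk.

Conversely, let $M\supseteq T$ consist of all agents that start an infinite walk, and leave everybody else alone. Each member of $M$ has a friend in $M$. So $|M|\ge2$, and no member prefers being alone. No outsider has a friend in $M$, so no outsider wants to join $M$ or accepts a member of $M$. No two outsiders are mutual friends. The partition is therefore IS. ∎

For CS, two agents share a coalition in some stable partition if and only if they are mutually reachable in the friendship graph ([16]; see [1, Observation 7]).

We now eliminate the agents that cost nothing. Define a digraph $H$ on $T\cup W$ as follows. It has an arc $(u,v)$ whenever $F$ has a $u$–$v$ walk of positive length with all interior vertices in $U$. It also has a loop at $u$ whenever $u$ starts an infinite walk with all later vertices in $U$. The transitive closure of $F[U]$ and two Boolean products give $H$ in time $\tilde O(n^\omega)$.

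**Observation 1.** *Let $W'\subseteq W$. A target starts an infinite walk in $F[U\cup W']$ if and only if it does so in $H[T\cup W']$. The same holds for reaching another target.*

*Proof.* Given a walk in $F$, list its visits to $T\cup W'$. If the walk is infinite and the list is finite, the last listed vertex has a loop in $H$. Conversely, expand each arc of $H$ into its defining walk. A loop of the second kind supplies an infinite continuation, and loops are irrelevant to reachability. ∎

**Propagating distances.** For the rest of this section, consider any digraph with $m\le n$ vertices and distance function $d$. For a vector $p$ indexed by the vertices, put
$$p^*(v)=\min_u\big(p(u)+d(u,v)\big),\qquad p^{[h]}(v)=\min\{p(u): d(u,v)\le h\}.$$
Entries are $\infty$ or half-integers with $O(\log n)$ bits. Part (b) below uses the standard sorted-block technique [17, 18].

**Lemma 2.**

*(a) Suppose we are given $r$ vectors $p$, each with an interval $I_p$ of at most $L$ integers that contains its finite entries. The entries of each $p^*$ that lie in $I_p$ can be found in total time $\tilde O(m^\omega+rLm^{\omega-1})$.*

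*(b) Given $m$ arbitrary vectors $p$, all $p^*$ and $p^{[1]}$ can be found in total time $\tilde O(m^{(3+\omega)/2})$.*

*Proof.* For the powers of two $h\le m$, repeated squaring gives the Boolean matrices $M_h$ of the relations $d(u,v)\le h$. Perform the update $p\leftarrow\min(p,\,h+p^{[h]})$ for these $h$ in increasing order. No entry drops below the corresponding entry of the original $p^*$. Cutting a shortest path according to the binary expansion of its length shows that the final vector equals $p^*$. It remains to compute $p^{[h]}$.

For (a), discard values above $I_p$ after each update. This is harmless because values increase along a path. Form a Boolean matrix with one row for each $p$ and $i\in I_p$, marking the vertices $u$ with $p(u)=i$. Its product with $M_h$ determines all $p^{[h]}$ and costs $\lceil rL/m\rceil$ square products.

For (b), sort each vector and cut it into $g=\lceil m^{(3-\omega)/2}\rceil$ consecutive blocks of size at most $\lceil m/g\rceil$. Use one row per block. For each $p$ and $v$, the product with $M_h$ reveals the first block containing a vertex $u$ with $d(u,v)\le h$. Scanning that block gives $p^{[h]}(v)$. The cost is $\tilde O(gm^\omega+m^3/g)$. ∎

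**Lemma 3.** *In time $\tilde O(m^\omega)$ one can compute, for each power of two $h\le m$, a set $B_h$ of $\tilde O(m/h)$ vertices such that, whenever $h\le d(u,v)<\infty$, some shortest $u$–$v$ path meets $B_h$.*

*Proof.* Let $B_1$ contain all vertices. Given $B_h$, Lemma 2(a) yields all distances $d(s,v)\le h$ with $s\in B_h$. Form a matrix with one row for each $s\in B_h$ and $0\le i<h$, marking the vertices at distance $i$ from $s$. It has $\tilde O(m)$ rows. Witnesses for its product with the adjacency matrix give shortest-path predecessors.

Now list one shortest $s$–$v$ path for every $s\in B_h$ and every $v$ with $d(s,v)=h$. The list has total size $\tilde O(m^2)$. Let $B_{2h}$ be a greedy hitting set for these paths. Some vertex always meets an $h/m$ fraction of the remaining paths, so $|B_{2h}|=O((m/h)\log m)$. With one counter per vertex, this step takes time $\tilde O(m^2)$.

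Take a shortest path of length at least $2h$. Reroute its first $h$ arcs along a shortest path through some $s\in B_h$. Then replace the $h$ arcs following $s$ by the listed path with the same ends. The result is a shortest path that meets $B_{2h}$. ∎

## 4 Friend-Oriented Preferences

Throughout this section we work in $H$. We write $m$ for its number of vertices and $d$ for its distance function.

### 4.1 Individual rationality and individual stability

**Theorem 1.** *For $\mathsf S\in\{\mathrm{IR},\mathrm{IS}\}$, FriHG-$\mathsf S$-TG-AddAg can be solved deterministically in time $\tilde O(3^tn^2+2^tn^\omega)$, and also in time $2^tn^{O(1)}$.*

A solution consists of cycles with in-trees attached. For a cycle of length about $L$, we will try only $\tilde O(n/L)$ starting vertices. For each of them, only $O(L)$ different cost values matter per subset of targets. These two factors cancel in Lemma 2(a).

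*Proof.* Let $f(Z,v)$ be the minimum number of arcs in a subgraph of $H$ in which every vertex of $Z$ reaches $v$. Thus $f(\emptyset,v)=0$ and $f(\{s\},v)=d(s,v)$. For non-empty $X\subseteq T$, put
$$c(X)=\min\{f(X\cup\{s\},v)+1:(v,s)\text{ is an arc of }H\}.$$

**Claim 1.1.** *The minimum number of additions is $\min_{\mathcal P}\sum_{X\in\mathcal P}c(X)-t$, where $\mathcal P$ ranges over the partitions of $T$.*

*Proof.* By Lemma 1 and Observation 1, a set $W'$ is feasible exactly when every target starts an infinite walk in $H[T\cup W']$.

Given a feasible $W'$, let $S\supseteq T$ be the set of vertices that start such a walk. Choose for each of them one outgoing arc into $S$. Each weak component $K$ of the chosen arcs has $|K|$ arcs and exactly one cycle. Deleting a cycle arc $(v,s)$ leaves an in-tree rooted at $v$. Hence $c(K\cap T)\le|K|$ whenever $K$ meets $T$, and these values sum to at most $t+|W'|$.

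Conversely, for each $X\in\mathcal P$ take a subgraph and an arc attaining $c(X)$. Let $S$ be the set of vertices that start an infinite walk in their union. Then $T\subseteq S$, and these walks stay in $S$, so $S\setminus T$ is feasible. Each vertex of $S$ is the tail of an arc, so $|S|\le\sum_{X\in\mathcal P}c(X)$. ⋄

**The recurrence.** For $X\subseteq T$ and any vertices $s,v$, we have
$$f(X\cup\{s\},v)=\min\Big(r+\sum_{i=0}^r f(X_i,v_i)\Big).\tag{1}$$
The minimum is over walks $s=v_0,\dots,v_r=v$ and partitions of $X$ into possibly empty parts $X_0,\dots,X_r$. Taking unions proves "$\le$". For "$\ge$", an optimal subgraph is an in-tree rooted at $v$. Deleting the arcs of its $s$–$v$ path leaves disjoint in-trees rooted on that path.

Cutting the walk at the last non-empty part gives the Dreyfus–Wagner recurrence. For $X\ne\emptyset$,
$$f(X\cup\{s\},\cdot)=p^*,\quad\text{where}\quad p(u)=\min_{Y\subsetneq X}\big(f(Y\cup\{s\},u)+f(X\setminus Y,u)\big).\tag{2}$$
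Applying (2) with $s\in Z$ and $X=Z\setminus\{s\}$, and using Dijkstra's algorithm, we obtain $f(Z,\cdot)$ for all $Z\subseteq T$ in time $O(3^tn+2^tn^2)$.

The bound $2^tn^{O(1)}$ now follows. Evaluate (2) in order of increasing $|X|$, first for the subsets of $T$ and then for all $s$. For each cardinality and each pair $(s,u)$, use one subset convolution, with entries not yet known set to $\infty$. At most $t$ further convolutions give the minimum in Claim 1.1.

For the other bound, the minimum in Claim 1.1 takes time $\tilde O(3^t)$ once $c$ is known. It remains to compute $c$ faster.

**Wheels.** A *wheel* for $X$ is a closed walk $v_0,\dots,v_\ell=v_0$ with $\ell\ge1$, together with a partition of $X$ into possibly empty parts $X_0,\dots,X_{\ell-1}$. Its cost is $\ell+\sum_i f(X_i,v_i)$. By (1), the minimum cost of a wheel for $X$ is $c(X)$. Compute the sets $B_h$ of Lemma 3.

**Claim 1.2.** *If $c(X)<\infty$, then some optimal wheel for $X$ has $v_0\in B_h$ and $\ell\le2th$, for some power of two $h\le m$.*

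*Proof.* The positions with $X_i\neq\emptyset$ cut an optimal wheel into at most $t$ stretches. Let $\beta\ge\ell/t$ be the length of a longest one. If $\beta=1$, take $h=1$.

Otherwise, the first $\beta-1$ arcs of this stretch form a shortest path, since a shortcut would give a cheaper wheel. Choose $h$ with $h\le\beta-1<2h$, so that $\ell\le2th$. Reroute these arcs along a shortest path through $B_h$, and rotate the wheel to start there. ⋄

**The algorithm.** For each power of two $h\le m$ and each $s\in B_h$, we run a truncated version of (2). Put $L=2th$ and
$$I_X=[\,f(X,s)-L,\ f(X,s)+L\,],$$
with $I_X=\emptyset$ if $f(X,s)=\infty$. Let $[p]_X$ arise from $p$ by replacing all entries outside $I_X$ with $\infty$. Let $p_\emptyset$ be $0$ at $s$ and $\infty$ elsewhere. In order of increasing $|X|$, compute
$$p_X(u)=\min_{Y\subsetneq X}\big(g_Y(u)+f(X\setminus Y,u)\big)\quad(X\ne\emptyset),\qquad g_X=\big[([p_X]_X)^*\big]_X.$$
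Let $\hat c(X)$ be the minimum of $g_X(v)+1$ over all $h$, all $s\in B_h$, and all arcs $(v,s)$.

**Claim 1.3.** *We have $\hat c(X)=c(X)$ for every non-empty $X\subseteq T$.*

*Proof.* Truncation only increases values. By (2) and induction, both $p_X(v)$ and $g_X(v)$ are at least $f(X\cup\{s\},v)$. Thus $\hat c(X)\ge c(X)$.

For the converse, take the wheel of Claim 1.2, and consider the run with its $h$ and with $s=v_0$. Put
$$Y_i=X_0\cup\dots\cup X_i,\qquad \pi_i=\sum_{j\le i}f(X_j,v_j),$$
with $Y_{-1}=\emptyset$ and $\pi_{-1}=0$. Every $f(Y_i,s)$ is finite. Moving all of $Y_i$ to position $0$ gives a wheel of cost $c(X)-\pi_i+f(Y_i,s)$. Optimality therefore implies
$$\pi_i\le f(Y_i,s).\tag{3}$$

We prove $g_{Y_i}(v_i)\le i+\pi_i$ for $0\le i<\ell$ by induction. First,
$$g_{Y_{i-1}}(v_i)\le i+\pi_{i-1}.$$
For $i=0$ this holds because $g_\emptyset(s)=0$. For $i>0$, extend the previous bound along the arc $(v_{i-1},v_i)$. The entry is not truncated: propagation creates no value below the interval, and $i+\pi_{i-1}\le L+f(Y_{i-1},s)$ by (3).

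If $X_i=\emptyset$, the induction step is complete. Otherwise, $d(v_i,s)\le L$ and (3) give
$$f(Y_i,s)-L\ \le\ f(Y_i,v_i)\ \le\ p_{Y_i}(v_i)\ \le\ i+\pi_i\ \le\ f(Y_i,s)+L.$$
So $p_{Y_i}(v_i)$ lies in $I_{Y_i}$, and $g_{Y_i}(v_i)\le i+\pi_i$. Taking $i=\ell-1$ yields $\hat c(X)\le\ell+\pi_{\ell-1}=c(X)$. ⋄

For each of the $O(\log n)$ values of $h$, the vectors $p_X$ cost $O(3^tn^2)$ in total. For each $X$, we compute $g_X$ for all $s\in B_h$ with one call to Lemma 2(a). Since $|B_h|(2L+1)=\tilde O(m)$, that call takes time $\tilde O(n^\omega)$. This proves the theorem. ∎

The theorem also applies to the goal GR, which is W[2]-hard with respect to the budget [1, Theorem 3].

**Corollary 1.** *For $\mathsf S\in\{\mathrm{IR},\mathrm{IS},\mathrm{NS}\}$, FriHG-$\mathsf S$-GR-AddAg is solvable within the bounds of Theorem 1, where $t$ is the number of original agents without a friend in $U$.*

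*Proof.* Let $T$ be the set of these agents. If $|U|\le1$ or $T=\emptyset$, no addition is needed. Otherwise, under each of the three concepts, the grand coalition is stable exactly when every member has a friend in it. Such a coalition achieves TG for IR. Conversely, suppose an IR partition has a non-singleton coalition $C\supseteq T$. Then every member of $U\cup C$ has a friend in $U\cup C$, so adding $C\cap W$ achieves GR. ∎

### 4.2 Core stability

**Theorem 2.** *FriHG-CS-PA-AddAg can be solved deterministically in time $\tilde O(n^{(3+\omega)/2})$.*

We search for a shortest path in a graph on pairs of agents, relaxing edges of similar weight in batches. The edge weights are chosen to be symmetric. As a result, each agent takes part in only $O(\log n)$ batches.

*Proof.* Let $T=\{x,y\}$. Reject if $x$ and $y$ lie in different strong components of $H$, and otherwise restrict $H$ to their component. Let $\kappa$ be the minimum size of a set $S\supseteq T$ such that $x$ and $y$ are mutually reachable in $H[S]$. By Observation 1, the minimum number of additions is $\kappa-2$.

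A shortest $u$–$v$ path has $\lambda(u,v)=d(u,v)+1$ vertices, of which $e(u,v)=\max\{d(u,v)-1,0\}$ are interior. A *state* is an ordered pair of vertices, possibly equal. Join any two states by an edge of weight
$$w\big((a,b),(a',b')\big)=\lambda(a,b)+\lambda(a',b')+2e(b,a')+2e(b',a).$$
These weights are symmetric positive integers. Let $D(a,b)$ be the distance from $(x,x)$ to $(a,b)$ in this graph.

**Claim 2.1.** *$D(y,y)=2\kappa-2$.*

*Proof.* A walk $(a_0,b_0),\dots,(a_q,b_q)$ from $(x,x)$ to $(y,y)$ has weight $2\Lambda-2$, where
$$\Lambda=\sum_{h=0}^q\lambda(a_h,b_h)+\sum_{h=1}^q\big(e(b_{h-1},a_h)+e(b_h,a_{h-1})\big).$$
The corresponding shortest paths in $H$ have at most $\Lambda$ vertices in total. They lead from $x$ to $y$ via $a_0,b_0,a_1,b_1,\dots$, and back via $a_q,b_q,a_{q-1},b_{q-1},\dots$. Hence $\kappa\le\Lambda$.

Conversely, take an optimal $S$. In $H[S]$, let $P=(u_0,\dots,u_r)$ be a simple $x$–$y$ path, and let $Q$ be a simple $y$–$x$ path. Cut $Q$ at its vertices on $P$. To each piece from $u_j$ to $u_i$ with $i<j$, assign the real interval $[i,j]$. These intervals cover $[0,r]$, because $Q$ leads from $u_r$ to $u_0$.

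Choose an inclusion-minimal subcover $[i_1,j_1],\dots,[i_q,j_q]$, ordered from left to right, and put $j_0=0$ and $i_{q+1}=r$. Covering and minimality give
$$i_{h+1}\le j_h\quad(0\le h\le q),\qquad j_{h-1}<i_{h+1}\quad(1\le h\le q).$$
Set $a_h=u_{i_{h+1}}$ and $b_h=u_{j_h}$. The subpaths from $a_h$ to $b_h$, together with the interiors of the subpaths from $b_{h-1}$ to $a_h$, partition the vertices of $P$. The $h$-th chosen piece of $Q$ runs from $b_h$ to $a_{h-1}$. The interiors of these pieces are disjoint from each other and from $P$. So this walk of states has $\Lambda\le|S|$. ⋄

Write $\rho(u,v)=d(u,v)+d(v,u)$.

**Claim 2.2.**

*(a) Suppose the edge between $(a,b)$ and $(a',b')$ has weight $w$. Every vertex $z$ on a closed walk formed by shortest paths $a\to b\to a'\to b'\to a$ satisfies $\rho(a,z)\le w$.*

*(b) If $L$ is an integer with $\rho(a,b)<2L$ and $\rho(a,z)<2L$, then $|D(z,z)-D(a,b)|\le8L$.*

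*Proof.* Since $d=\lambda-1$ and $d\le e+1$, the closed walk in (a) has length at most $w$. For (b), use $d(b,z)\le d(b,a)+d(a,z)$. The edge between $(a,b)$ and $(z,z)$ then has weight at most $2+2\rho(a,b)+2\rho(a,z)\le8L$. ⋄

**The algorithm.** Compute $d$ by Lemma 2(b). Maintain labels $\hat D$, initially $0$ at $(x,x)$ and $\infty$ elsewhere. In round $\tau=1,\dots,2m$, perform the following *batch* $(\tau,L)$ for every power of two $L$ dividing $\tau$.

1. Let $R$ be the set of states $(a,b)$ with $\tau-L\le\hat D(a,b)<\tau$ and $\rho(a,b)<2L$.
2. Let $A=\{z:\rho(a,z)<2L\text{ for some }(a,b)\in R\}$. Note that $R\subseteq A\times A$.
3. Let $e_A$ be the analogue of $e$ in $H[A]$. For all $a',b'\in A$, replace $\hat D(a',b')$ by the following value if it is smaller:
$$\lambda(a',b')+\min_{(a,b)\in R}\big(\hat D(a,b)+\lambda(a,b)+2e_A(b,a')+2e_A(b',a)\big).$$

Since $e_A\ge e$, we always have $\hat D\ge D$.

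**Claim 2.3.** *After round $\tau$, every state with $D\le\tau$ has $\hat D=D$.*

*Proof.* We use induction, the case $\tau=0$ being the initialization. Let $D(a',b')=\tau\geq1$. Let $(a,b)$ precede this state on a shortest path, joined to it by an edge of weight $w$. Choose the power of two $L$ with $L\le w<2L$. Let $\tau'$ be the multiple of $L$ with
$$D(a,b)<\tau'\le D(a,b)+L.$$
Then $\tau'\le\tau$, and by induction the label of $(a,b)$ is exact before round $\tau'$.

By Claim 2.2(a), batch $(\tau',L)$ has $(a,b)\in R$, and its set $A$ contains the whole closed walk. Thus $e_A(b,a')=e(b,a')$ and $e_A(b',a)=e(b',a)$. Step 3 therefore makes the label of $(a',b')$ exact. ⋄

As $D(y,y)\le2m-2$, the algorithm finds $\kappa$.

**Running time.** All labels in $R$ are exact, by Claim 2.3 and $\hat D\ge D$. By Claim 2.2(b), a vertex $z$ belongs to $A$ in batch $(\tau,L)$ only if $|D(z,z)-\tau|\le9L$. For fixed $L$, this allows at most $19$ values of $\tau$. Hence
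$$\sum_\tau|A|\le19m.\tag{4}$$

Keep the states in lists indexed by their labels. For fixed $L$, Step 1 inspects each state at most once. Step 2 scans all vertices once for each distinct first coordinate in $R$, and so takes time $O(m|A|)$.

For Step 3, observe that in $H[A]$,
$$\min_u\big(p(u)+e_A(u,v)\big)=(p^*)^{[1]}(v).$$
Form the $A\times A$ matrix with entries $(\hat D+\lambda)/2$ on $R$ and $\infty$ elsewhere. Apply this operation to its rows in $H[A]$, and then to its columns in the reverse of $H[A]$. This gives half of each minimum in Step 3, in time $\tilde O(|A|^{(3+\omega)/2})$ by Lemma 2(b).

By (4) and $|A|\le m$, each of the $O(\log n)$ values of $L$ costs $\tilde O(n^{(3+\omega)/2})$ in total. ∎

### 4.3 Limits

Triangles in an $n$-vertex graph can be detected in time $O(n^\omega)$ [19], and we know of no method with a better exponent than matrix multiplication.

**Proposition 1.** *Let $\gamma\ge2$. Triangle detection is solvable in time $O(n^\gamma)$ if one of the following problems is: FriHG-IR-TG-AddAg or FriHG-IS-TG-AddAg for some fixed $t\ge1$, or FriHG-CS-PA-AddAg.*

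*Proof.* Given a simple graph $G$, let $W$ consist of three copies $V_0,V_1,V_2$ of its vertex set. For adjacent $u,v$ and each $i$ modulo $3$, add the arc $(u_i,v_{i+1})$. Then $F[W]$ has a cycle on at most three vertices exactly when $G$ has a triangle. Put $U=T$ and $k=3$.

For IR and IS, add arcs from every target to all of $W$. By Lemma 1, a set $W'$ is feasible exactly when it contains a cycle.

For CS, make $x$ a mutual friend of every agent in $V_0$, and $y$ of every agent in $V_1$. An $x$–$y$ path needs an arc from $V_0$ to $V_1$. A $y$–$x$ path needs arcs from $V_1$ to $V_2$ and from $V_2$ to $V_0$. With three added agents, these arcs exist exactly when the agents form a cycle, and such a cycle suffices. ∎

**Remark.** If $t$ is unbounded, TG is NP-hard for IR and IS, by the Set Cover reduction of [1, Theorem 3] and the proof of Corollary 1. For CS, fixed-parameter tractability in $t$ would imply FPT = W[1]. Indeed, finding the fewest arcs that strongly connect $t$ terminals is W[1]-hard [20]. This problem reduces to ours by making the vertices original agents and subdividing each arc with an additional agent.

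## 5 Additive Preferences

Checking whether the grand coalition is core stable is in coNP. We show that choosing whom to add or delete raises the complexity to the second level of the polynomial hierarchy.

**Theorem 3.** *AddHG-CS-GR-AddAg and AddHG-CS-GR-DelAg are $\Sigma_2^p$-complete. Hardness holds for symmetric utilities in $\{-1,0,1\}$ and maximum degree $11$. For AddAg, it holds even with $k=|W|$.*

*Proof.* For membership, guess the agents to add or delete, and then check universally that no coalition blocks.

For hardness, we use the following $\Sigma_2^p$-complete problem [21]. We are given a CNF formula $\varphi(X,Y)$ with at most three literals per clause. The question is whether some assignment $\alpha$ of $X$ makes $\varphi(\alpha,Y)$ unsatisfiable. We may assume that $X\neq\emptyset$, that $\varphi$ has a clause, and that no clause is empty.

We first normalize $\varphi$. If a variable $z$ has $r\ge1$ occurrences, replace them by new variables $z_1,\dots,z_r\in Y$, and add clauses for the implications $z\to z_1\to\dots\to z_r\to z$. Then add a *switch clause* $(z\vee\bar z)$ for every $z\in X$. These steps preserve satisfiability under every $\alpha$. Each literal now occurs at most twice. Let the clauses be $C_1,\dots,C_q$, where $q\ge2$ and indices are taken modulo $q$.

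**The common construction.** The *main* agents are a *station* $s_j$ for every clause $C_j$ and an *option* for every literal occurrence. Utilities not mentioned are $0$.

- Each option of $C_j$ has edges of weight $+1$ to $s_j$ and $s_{j+1}$.
- Two options share an edge of weight $-1$ if they belong to the same clause or have complementary literals.

We write $o_z$ and $o_{\bar z}$ for the options of the switch clause of $z$.

A *leaf* of an agent $v$ is a new agent whose only edge joins it to $v$ with weight $+1$. A *damper* of $v$ is a new agent with an edge of weight $-1$ to $v$ and one leaf of its own. Let $\sigma(v)$ be the total weight of the edges from a main agent $v$ to other main agents. Give $v$ exactly $1-\sigma(v)$ leaves if $\sigma(v)<1$, and $\sigma(v)-1$ dampers otherwise.

In the grand coalition, each main agent now has utility $1$ and each damper has utility $0$. A station has degree at most $6+5=11$. An option has $c\le4$ negative edges to other options, and hence degree $2+c+|c-1|\le9$. Below, each switch option receives two more edges, and all other new agents have degree at most $4$.

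**Claim 3.1.** *Extend this game by further non-main agents. Let $N$ be a set of agents containing all main agents, and suppose the following hold in the coalition $N$.*

*(i) Each station has utility $1$. Each option has utility $1$ (it is "open") or $2$ (it is "closed").*

*(ii) Each agent that is neither main nor a leaf has utility at least the sum of its positive utilities for non-leaves.*

*Then $\{N\}$ is blocked if and only if one can select an open option from every clause so that no two selected literals are complementary.*

*Proof.* Given such a selection, take the selected options and all stations. Each of them has utility $2$ in this coalition, so it blocks.

Conversely, let $B$ block. A leaf has no negative utilities and cannot improve on $N$, so $B$ contains no leaf. By (ii), $B$ contains only main agents.

An option obtains at most $2$ from main agents. So every option in $B$ is open, has both of its stations in $B$, and has no negative edge within $B$. In particular, $B$ contains at most one option per clause. A station $s_j\in B$ needs two options, and hence one from each of $C_{j-1}$ and $C_j$. Since $B$ is non-empty, these implications propagate through all clauses and give the required selection. ⋄

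Suppose now that all non-switch options are open, and that the open switch options are exactly those true under an assignment $\alpha$. Then a selection as in Claim 3.1 exists if and only if $\varphi(\alpha,Y)$ is satisfiable.

**Adding agents.** For each $z\in X$, create an agent $a_z$ with an edge of weight $+1$ to $o_z$ and an edge of weight $-1$ to $o_{\bar z}$. Give one new leaf to $a_z$ and one to $o_{\bar z}$. Let $W=\{a_z:z\in X\}$ and $k=|W|$. All other agents, including the leaves, are original.

If $a_z$ is absent, then $o_z$ is open and $o_{\bar z}$ is closed. If $a_z$ is present, the roles are reversed. In that case $a_z$ has utility $1$, so (ii) holds. The subsets of $W$ thus correspond to the assignments $\alpha$. By Claim 3.1, the grand coalition is core stable exactly when $\varphi(\alpha,Y)$ is unsatisfiable.

**Deleting agents.** Start again from the common construction. For each $z\in X$, create an agent $r_z$ with one leaf. For each $\ell\in\{z,\bar z\}$, create an agent $a_\ell$ with two leaves and with edges of weight $-1$ to $r_z$ and $o_\ell$. Give $o_\ell$ one more leaf. Put $k=|X|$. Initially every option is open, each $a_\ell$ has utility $0$, and each $r_z$ has utility $-1$.

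If none of $r_z,a_z,a_{\bar z}$ is deleted, then $\{r_z\}$ blocks. A solution therefore deletes exactly one agent from each of these $k$ triples and nobody else. After any such deletion, the remaining agents $a_\ell$ and $r_z$ have non-negative utility, and their positive edges lead only to leaves. So (ii) holds. Deleting $a_\ell$ closes $o_\ell$, while deleting $r_z$ closes nothing. So (i) holds as well.

If $\varphi(\alpha,Y)$ is unsatisfiable, delete $a_\ell$ for each literal $\ell$ that is false under $\alpha$. By Claim 3.1, the resulting grand coalition is core stable.

Conversely, consider any solution. Each switch clause still has an open option, so we can choose $\alpha$ such that every true literal has an open switch option. A satisfying extension of $\alpha$ would give a selection as in Claim 3.1, and thus a blocking coalition. Hence $\varphi(\alpha,Y)$ is unsatisfiable. ∎

## 6 Conclusion

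Under friend-oriented preferences and IR or IS, control by adding agents remains polynomial for target groups of logarithmic size, and takes matrix multiplication time for groups of fixed size. Under CS, pairs can be handled in truly subcubic time. Under additive preferences, controlling the core stability of the grand coalition is $\Sigma_2^p$-complete.

Three questions remain. Can the two bounds of Theorem 1 be combined into $\tilde O(2^tn^\omega)$? Can the exponent in Theorem 2 be lowered to $\omega$? What is the smallest degree bound for which Theorem 3 holds?
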